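# Screening Can Destroy Sparsity: Minimax Limits for Screen-Then-Estimate Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Screen-then-estimate portfolios keep $k$ of $p$ stocks and estimate a precision matrix from the $n$ return observations on those stocks. We determine the worst-case cost of this order of operations. Returns are independent over time and Gaussian with known means. The precision matrix of the universe has at most $d$ off-diagonal entries per row and condition number at most $\kappa$, where either $d\ge3$ and $\kappa$ is a large constant, or $\kappa>1$ is arbitrary and $d$ is large.

We show that screening such a market can create an exact, dense, low-rank term in the precision matrix. With $m=\min(k,p-k)$ large, the minimax relative loss in squared Sharpe ratio has order $\min\{1,m\log(ek/m)/n\}$. For $k\le p/2$ this is the rate available without any sparsity. In that range, and with equal means, the Sharpe ratio of the minimum variance portfolio can be estimated uniformly consistently if and only if $n\ge k^{1-o(1)}$. If estimation precedes screening, $n\gg\log p$ suffices for both tasks and for all screens at once.

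## 1 Introduction

Portfolios with more assets than observations rely on structure in the precision matrix of returns. A leading assumption is sparsity: each stock has a nonzero partial correlation with only a few others. The required sample size then grows only logarithmically with the number of stocks.

Caner, Capponi, Sun and Tan (2026), henceforth CCST, place a screening stage in front of this machinery. Language model agents choose a subset of the universe, and a precision matrix estimator is run on that subset. Their Theorem A.1 gives consistency of the estimated Sharpe ratio of the global minimum variance (GMV) portfolio, and is meant to cover screened portfolios larger than the sample. It rests on their Assumption A.2, that the precision matrix of the target stocks is consistently estimated. They support this assumption with results on sparse estimation.

However, the precision matrix of a subset is a Schur complement of the precision matrix of the universe, and it need not be sparse. This raises a basic question about the architecture. If the universe is easy to estimate, is a screened subset still easy?

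One might expect so. When the precision matrix is sparse and well conditioned, covariances decay exponentially along the network of partial correlations (Demko, Moss and Smith, 1984). No discarded stock can act as a common factor, because each is linked to only a few others. We show that the discarded stocks can nevertheless act as a factor collectively.

We work with Gaussian returns, known means, and the admissible sparsity and conditioning levels $(d,\kappa)$ defined in Section 2. The screen keeps $k$ of $p$ stocks, and $m=\min(k,p-k)$ is large. We make four contributions.

First, we construct the hidden factors. Every small, positive semidefinite, low-rank perturbation of the identity with dispersed loadings is *exactly* the precision matrix of a screened subset of a sparse, well-conditioned market. The market is only a constant factor larger than the subset, and three links per stock suffice (Theorem 1).

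Second, we find the minimax rate of Sharpe ratio loss for every level of selectivity (Theorem 2). Once half of the universe is discarded, its sparsity does not improve this rate at all.

Third, we show that the damage can be complete. For large $d$ and $n\ll m$, no estimator has a materially better worst case than a portfolio that ignores the data (Theorem 3).

Fourth, we determine when the consistency sought by CCST is attainable. For $k\le p/2$ and equal means, it holds uniformly if and only if $n\ge k^{1-o(1)}$ (Theorem 4).

The remedy is to estimate first and screen afterwards (Proposition 1). The table compares the two orders.

| Task | Estimate, then screen | Screen, then estimate |
|---|---|---|
| Attain the maximum Sharpe ratio of the screened set | $n\gg\log p$ suffices | if and only if $n\gg m\log(ek/m)$ |
| Estimate its GMV Sharpe ratio ($k\le p/2$, equal means) | $n\gg\log p$ suffices | if and only if $n\ge k^{1-o(1)}$ |

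These are worst-case statements over markets, for a given screen. They do not dispute the backtests of CCST, whose portfolios hold about 20 stocks with 180 observations.

Section 2 gives the framework, related work and the mechanism. Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs.

## 2 Screen-Then-Estimate Framework

### 2.1 The Market and the Screen

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $1$ for a vector of ones. Two stocks are *linked* if the corresponding off-diagonal entry of the precision matrix is nonzero. Let $\mathcal G(d,\kappa)$ be the class of precision matrices in which each stock has at most $d$ links and all eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

**Assumption 1.** The excess returns $y_1,\dots,y_n\in\mathbb R^p$ are independent $N(\mu,\Sigma)$, the mean $\mu$ is known, and $\Gamma=\Sigma^{-1}\in\mathcal G(d,\kappa)$.

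A known mean isolates the cost of precision matrix estimation. Our lower bounds remain valid when $\mu$ is unknown.

A screen is a set $S$ of $k<p$ stocks, and $H$ is its complement. Let $\Sigma_S$ be the covariance matrix of the retained stocks and $\Gamma_S=\Sigma_S^{-1}$. In terms of the blocks of $\Gamma$,

$$\Gamma_S=\Gamma_{SS}-\Gamma_{SH}\Gamma_{HH}^{-1}\Gamma_{HS},\qquad z'\Gamma_Sz=\min\{x'\Gamma x:\ x_S=z\}.\tag{2.1}$$

For $\mu_S\neq0$, a nonzero portfolio $w\in\mathbb R^S$ loses the following fraction of the best squared Sharpe ratio available in $S$:

$$\mathcal L(w)=1-\frac{\max(w'\mu_S,0)^2}{(w'\Sigma_Sw)(\mu_S'\Gamma_S\mu_S)} .$$

If the means are equal and positive, the best portfolio is the GMV portfolio. For $w'1=1$, the loss is then one minus the ratio of the minimum variance to the variance of $w$.

A *screen-then-estimate* rule $\hat w$ is any function of $\mu_S$ and the returns of the stocks in $S$. The minimax loss is

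$$\mathcal R=\sup_{\mu_S\ne0}\ \inf_{\hat w}\ \sup_{\Gamma\in\mathcal G(d,\kappa)}E\,\mathcal L(\hat w).$$

We write $\mathcal R^{GMV}$ for the same quantity with $\mu_S$ fixed at $1$. The set $S$ is nonrandom and is its own benchmark, so none of this loss comes from screening mistakes.

**Definition: Admissible Pair.** The pair $(d,\kappa)$ is *admissible* if either

1. $d\ge3$ and $\kappa\ge\kappa_0$, or
2. $\kappa>1$ and $d\ge d_0(\kappa)$.

The absolute constant $\kappa_0$ and the finite numbers $d_0(\kappa)$ are constructed in Lemma A.2.

### 2.2 Related Work

Nodewise regression is due to Meinshausen and Bühlmann (2006). Callot, Caner, Önder and Ulaşan (2021) and Caner, Medeiros and Vasconcelos (2023) developed it for portfolios, and Cai, Liu and Zhou (2016) give minimax rates for sparse precision matrices. These papers impose sparsity on the observed series or on their factor residuals. Uematsu and Tanaka (2026) screen by the Lasso when the optimal portfolio is sparse, and then estimate weights in low dimension.

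It is well known that marginalization can create dense precision matrices. In Chandrasekaran, Parrilo and Willsky (2012), a few latent variables produce a low-rank term because each affects many observed variables. Assumption 1 excludes such variables. Theorem 1 shows that the same term arises from many latent variables of bounded degree, with a bounded condition number.

Several ingredients are borrowed. On an expander graph, the averaging projection is a norm limit of sparse matrices although its entries are tiny. This is the ghost projection of coarse geometry (Higson, Lafforgue and Skandalis, 2002). We need an exact realization, since the errors of a sparse approximation would reveal the hidden loadings. We obtain one from commuting left and right Cayley graphs, which Dinur et al. (2022) use for another purpose.

Given Theorem 1, the lower bound in Theorem 2 is a Fano argument of the kind used in sparse principal component analysis (Vu and Lei, 2013). For unstructured covariance matrices, the exponent in Theorem 4 appears in work on estimating explained variance. We adapt the polynomial estimator of Kong and Valiant (2018) and the moment-matching priors of Verzelen and Gassiat (2018). The new point is that the obstruction persists inside one fixed sparse class.

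### 2.3 Mechanism Behind the Hidden Factor

Suppose shocks spill over along a sparse network. A few rounds of averaging on an expander deliver nearly the cross-sectional mean of the retained stocks to many other nodes. A small local residue remains, and an econometrician could use it to recover the loadings.

We add feedback loops that cancel this residue exactly. Feedback that acts on the mean itself would make the market nearly singular. Our loops act only on differences within pairs of nodes, so they never carry the mean and they remain stable. In the simplest resulting market, $\Gamma_S=I+\theta uu'$, where $u$ has entries $\pm k^{-1/2}$. Every correlation between retained stocks is $O(1/k)$, yet the optimal weights depend on all $k$ signs.

## 3 Screened Portfolio Weights and Sharpe Ratios

### 3.1 Precision Matrices Created by Screening

**Theorem 1.** *Let $(d,\kappa)$ be admissible, and let $\ell,M\ge1$. There are $\theta_0>0$ and $C_0\ge1$, depending only on $(d,\kappa,\ell,M)$, with the following property. Let $\Lambda$ be an $s\times s$ positive semidefinite matrix of rank at most $\ell$ with $\|\Lambda\|\le\theta_0$. Suppose every unit vector $b$ in its range satisfies $\sum_ib_i^4\le M/s$. Then there is a market in $\mathcal G(d,\kappa)$, consisting of $s$ retained stocks and at most $C_0s$ others, in which the retained stocks have precision matrix exactly $I+\Lambda$.*

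### 3.2 Portfolio Weights

**Theorem 2.** *Under Assumption 1 with $(d,\kappa)$ admissible, there are $c,C,m_0>0$, depending only on $(d,\kappa)$, such that for all $n\geq1$ and $m=\min(k,p-k)\ge m_0$,*

$$c\min\Big\{1,\frac{m\log(ek/m)}{n}\Big\}\le\mathcal R\le C\min\Big\{1,\frac{m\log(ek/m)}{n}\Big\}.$$

*If $k\le p/2$, the rate is $\min\{1,k/n\}$, and the same bounds hold for $\mathcal R^{GMV}$.*

**Remarks.**

1. The rate $k/n$ is that of the inverse sample covariance matrix, which uses no sparsity.
2. A light screen can be costly. Discarding $\sqrt p$ stocks raises the required sample size from order $\log p$ to order $\sqrt p\log p$.
3. Consistency in the maximum row sum norm implies vanishing GMV loss. Hence, for $k\le p/2$, $k\to\infty$ and $n=O(k)$, no estimator based on the screened returns satisfies Assumption A.2 of CCST uniformly over $\mathcal G(d,\kappa)$, even when the screen is perfect.

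The constant $c$ may be small. The next result identifies the size of the loss when $d$ is large.

**Theorem 3.** *Let $\kappa>1$ and $\epsilon>0$. There are $d_1,c>0$, depending only on $(\kappa,\epsilon)$, such that under Assumption 1 with $d\ge d_1$ and $1\le n\le cm$,*

$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^2-\epsilon\ \le\ \mathcal R\ \le\ \Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

*The upper bound is met by $w=\mu_S$, which uses no return data.*

### 3.3 Sharpe Ratio Estimation

If all retained stocks have mean $\mu_0>0$, the squared GMV Sharpe ratio is $SR^2=\mu_0^2\,1'\Gamma_S1$.

**Theorem 4.** *Let Assumption 1 hold with a fixed admissible $(d,\kappa)$ and $\mu_S=\mu_01$, $\mu_0>0$. Consider a sequence $(n,k,p)$ with $k\to\infty$ and $k\le p/2$. There is an estimator based on the screened returns with*

$$\Big|\frac{\widehat{SR}^2}{SR^2}-1\Big|=o_p(1)\quad\text{uniformly over }\mathcal G(d,\kappa)$$

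*if and only if $\liminf(\log n/\log k)\ge1$.*

For example, if $k\ge n^{1.01}$, no estimator based on the screened returns is uniformly consistent.

### 3.4 Estimating Before Screening

Now estimate $\Gamma$ from all $p$ series, and obtain $\hat\Gamma_S$ from $\hat\Gamma$ by (2.1). The next statement is a simple consequence of the usual sparse rate, and we record it for comparison.

**Proposition 1.** *Under Assumption 1, for any $(d,\kappa)$, there are an estimator $\hat\Gamma$ and a constant $C=C(d,\kappa)$ such that*

$$E\sup_{S,\ \mu_S\ne0}\mathcal L(\hat\Gamma_S\mu_S)\le\frac{C\log(ep)}n .$$

*If $\log(ep)/n\to0$, then also $\sup_S|1'\hat\Gamma_S1/1'\Gamma_S1-1|=o_p(1)$, uniformly over $\mathcal G(d,\kappa)$.*

The supremum is inside the expectation, so the screen may depend on the data in any way.

## 4 Conclusion

A screen decides which stocks are held. When it also decides which returns are used in estimation, it can turn a problem that needs order $\log p$ observations into one that needs order $p$. Estimating on the full universe and taking a Schur complement avoids this under Assumption 1.

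Our constants $\kappa_0$ and $d_0(\kappa)$ are large and not optimized, and we give no lower bounds for pairs that are not admissible. The lower bounds also choose the market to suit the screen. We do not treat screens drawn independently of the network.

## Appendix A: Proofs

A *network* is a square matrix $W$ with $I-W$ invertible. It defines $X=WX+\xi$, where $\xi\sim N(0,I)$. Node $j$ is a *parent* of $i$ if $W_{ij}\ne0$, and a *source* has no parent. The *transfer* from one set of nodes to another is the corresponding block of $(I-W)^{-1}$. We use three facts.

- The precision matrix of $X$ is $(I-W)'(I-W)$. Two nodes can be linked only if one is a parent of the other or they share a child.
- Deleting a set $Y$ of rows and columns from a precision matrix gives the conditional precision matrix given $Y$. This adds no links and does not enlarge the interval containing the spectrum.
- If $Z\sim N(0,I)$ and $Y\mid Z\sim N(TZ,\Omega)$, then $Z\mid Y$ has precision matrix

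$$I+T'\Omega^{-1}T.\tag{A.1}$$

We also use Morgenstern (1994, Theorem 5.13, with $q=2$). For every large $j$, the group $G=SL_2(\mathbb F_{4^j})$, of order $N=4^{3j}-4^j$, has three generators of order two whose Cayley graph is Ramanujan and not bipartite. That is, apart from the simple eigenvalue 3, all adjacency eigenvalues have modulus at most $2\sqrt2$. We call these $N$ *group orders*. They are divisible by 4, and consecutive ones have ratio at most 70.

Put $\lambda=2\sqrt2/3<1$ and $J=11'/N$.

**Lemma A.1.** *For every $r>0$, integer $h\ge1$ and group order $N$, there is a network $W=W_0+W_1$ with $9N$ nodes, including $N$ sources $Z$ and $N$ outputs $Y$, such that:*

1. *The transfer from $Z$ to $Y$ is exactly $rJ$.*
2. *The number of nonzero entries in each row and column of $W$ is bounded in terms of $h$ alone.*
3. *$W_0$ has only edges from $Z$ to $Y$, and $\|W_0\|\le r$. Also $\|W_1\|\le\eta(h,r)$, where $\eta(h,r)$ does not depend on $N$ and tends to zero as $h\to\infty$.*

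**Proof of Lemma A.1.** Let $L_i$ and $R_i$, $i=1,2,3$, be the permutation matrices on $\mathbb R^G$ of left and right multiplication by the generators. They are symmetric and square to $I$, and every $L_i$ commutes with every $R_j$. Define

$$A=\tfrac13\sum_iL_i,\qquad B=\tfrac13\sum_iR_i,\qquad Q_i=\tfrac12(I-L_i),\qquad P_i=\tfrac12(I-R_i).$$

The matrices $A$ and $B$ are conjugate under $g\mapsto g^{-1}$. Both fix $1$ and have norm at most $\lambda$ on $1^\perp$. The $P_i$ and $Q_i$ are orthogonal projections with range in $1^\perp$. Therefore

$$\|B^hQ_i\|,\ \|A^hP_i\|,\ \|Q_iA^h\|\le\lambda^h.\tag{A.2}$$

Let $\bar A=h^{-1}\sum_{j=0}^{h-1}A^j$ and $\bar B=h^{-1}\sum_{j=0}^{h-1}B^j$. These have norm at most one, and

$$\bar A\sum_iQ_i=\frac3{2h}(I-A^h),\qquad\bar B\sum_iP_i=\frac3{2h}(I-B^h).\tag{A.3}$$

Set $\varepsilon=(4h^2r\lambda^h/9)^{1/4}$. The network has nine blocks of $N$ nodes, each with its own noise $\xi$:

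$$\begin{aligned}
Z&=\xi,\\
U_i&=B^hQ_iU_i+\varepsilon\lambda^{-h}Q_iA^hZ+\xi,&&i=1,2,3,\\
V&=\varepsilon\bar A(U_1+U_2+U_3)+\xi,\\
\tilde U_i&=A^hP_i\tilde U_i+\varepsilon P_iV+\xi,&&i=1,2,3,\\
Y&=rA^hZ-\varepsilon\bar B(\tilde U_1+\tilde U_2+\tilde U_3)+\xi .
\end{aligned}$$

The matrix $I-W$ is block triangular, and it is invertible by (A.2). Let $W_0$ consist of the block $rA^h$. Then $\|W_1\|\le\lambda^h+12\varepsilon=:\eta(h,r)$. This gives part 3, and part 2 is immediate.

Let $(\cdot)^+$ denote the inverse on $1^\perp$, extended by zero on $1$. Since the projection $Q_i$ commutes with $B$,

$$(I-B^hQ_i)^{-1}Q_i=\sum_{j\ge0}B^{hj}Q_i=(I-B^h)^+Q_i .$$

The same identity holds for $A$ and $P_i$. All functions of $A$ and $B$ commute, so by (A.3) the transfer from $Z$ to $Y$ through $V$ is

$$-\frac{9\varepsilon^4}{4h^2\lambda^h}\,(I-A^h)^+(I-B^h)\,(I-B^h)^+(I-A^h)\,A^h=-r(I-J)A^h .$$

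Adding the direct term $rA^h$ gives $rJA^h=rJ$. **Q.E.D.**

The next lemma passes from the mean to a general linear functional, and reduces the number of links to three.

**Lemma A.2.** *There are $\kappa_0$ and $d_0(\cdot)$ for which the following holds. For each admissible $(d,\kappa)$ and $M\ge1$ there are $\zeta\in(0,1)$ and $c,C>0$ such that every unit vector $b\in\mathbb R^s$ with $\sum_i b_i^4\le M/s$ has a network with at most $Cs$ nodes in which:*

1. *Every node has at most $d$ links.*
2. *The number $1$ and all singular values of $I-W$ lie in $[\kappa^{-1/4}+\zeta,\ \kappa^{1/4}-\zeta]$.*
3. *There are $s$ sources, called ports, with at most $d-1$ links each. The transfer from the ports to a disjoint set of outputs is $\gamma vb'$, where $|v|=1$ and $\gamma\ge c$.*

**Proof of Lemma A.2.** *Step 1.* Fix $\rho\in(0,1/6]$. Put $F=\lceil\rho^{-4}\rceil$ and $g_i=\sqrt s\,b_i$. Let $a_i\ge1$ be the least integer with $F^{a_i}\ge g_i^4$.

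Make port $i$ the root of an $F$-ary tree of depth $a_i$, directed away from the root. Give every edge weight $F^{-3/4}$, and multiply the weights at the first level by $g_iF^{-a_i/4}\in[-1,1]$. The transfers from port $i$ to its leaves then sum to $g_i$. The weight matrix of the forest has columns with disjoint supports and norms at most $F^{-1/4}$, so its norm is at most $\rho$. The number of leaves is at most $F\sum_i(1+g_i^4)\le F(1+M)s$.

Let $N$ be the least group order above this bound. Take the network of Lemma A.1 with $r=\rho$ and with $h$ so large that $\eta(h,\rho)\le\rho$. Identify the leaves with distinct nodes of its block $Z$. The combined network has $O(s)$ nodes and $\|W\|\le3\rho$. Its transfer from the ports to $Y$ is

$$\rho\,1g'/N=\rho\sqrt{s/N}\,vb',\qquad v=N^{-1/2}1 .$$

Each row and column of $W$ has at most $D=D(\rho)$ nonzero entries, so each node has at most $D^2+2D$ links. Given $\kappa>1$, choose $\rho$ with $[1-3\rho,1+3\rho]\subset(\kappa^{-1/4},\kappa^{1/4})$. Setting $d_0(\kappa)=(D+1)^2$ proves the lemma for admissible pairs of the second kind.

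*Step 2.* Take $\rho=1/6$, so that $D$ is an absolute constant. Attach below each node a binary tree with one leaf for each outgoing edge. Attach above it a binary tree, directed towards the node, with one leaf for each incoming edge. Each tree is joined to its node by a single edge, empty trees are omitted, and all these edges have weight one. Replace each original edge by an edge of the same weight between the two corresponding leaves. Finally, subdivide every edge with a new node, giving one half the old weight and the other half weight one.

A node that existed before subdivision has at most three incident edges, and it shares no child with another node. A subdividing node has two incident edges and shares its child with at most one node. So every node has at most three links. The ports are still sources and have at most one link.

List the original nodes first. The new weight matrix is

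$$\tilde W=\begin{pmatrix}0&W_{12}\\W_{21}&W_{22}\end{pmatrix},\qquad\|\tilde W\|\le2 .$$

Here $W_{22}$ is nilpotent of order bounded in terms of $D$, and $W_{12}(I-W_{22})^{-1}W_{21}=W$. By block inversion, the upper left block of $(I-\tilde W)^{-1}$ is $(I-W)^{-1}$, and $\|(I-\tilde W)^{-1}\|$ is bounded by an absolute constant.

The transfer is therefore unchanged, and the singular values of $I-\tilde W$ lie in $[1/C_1,C_1]$ for an absolute constant $C_1\ge1$. The number of nodes grows by a bounded factor. Take $\kappa_0=(2C_1)^4$. **Q.E.D.**

**Proof of Theorem 1.** Write $\Lambda=\sum_j\theta_jb_jb_j'$, with at most $\ell$ orthonormal vectors $b_j$ in its range. Take disjoint networks from Lemma A.2, one for each $b_j$, with outputs $Y_j$ and transfers $\gamma_jv_jb_j'$.

Add layers of $s$ nodes, defined by $Z_0=\xi_0$ and $Z_j=(\zeta/2)Z_{j-1}+\xi_j$. Join each node of $Z_j$ to the corresponding port of network $j$ with weight $t_j\zeta/2$, where $t_j\in[0,1]$.

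Each layer node has at most three links, and each port gains at most one. The added weights have norm at most $\zeta$. Hence the precision matrix of the whole network belongs to $\mathcal G(d,\kappa)$.

The output $Y_j$ equals $t_j(\zeta/2)\gamma_jv_jb_j'Z_j$ plus a function of the noise inside network $j$. The variables $b_j'\xi_i$ are independent, because the $b_j$ are orthonormal. So, given $Z_0$, the $Y_j$ are independent and Gaussian. Their means are $t_jc_jv_jb_j'Z_0$, where $c_j=\gamma_j(\zeta/2)^{j+1}$. Their covariance matrices $\Omega_j(t_j)$ are continuous in $t_j$, positive definite, and at most $\kappa^{1/2}I$.

Delete all outputs, let the remaining nodes be the market, and retain $Z_0$. By (A.1), the retained stocks have precision matrix

$$I+\sum_jt_j^2c_j^2\,\big(v_j'\Omega_j(t_j)^{-1}v_j\big)\,b_jb_j' .$$

The $j$th coefficient is continuous in $t_j$ and vanishes at $t_j=0$. At $t_j=1$ it is at least $\theta_0:=c^2(\zeta/2)^{2\ell+2}\kappa^{-1/2}$. Choose $t_j$ so that it equals $\theta_j$. **Q.E.D.**

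Below, we bring a constructed market up to $k$ retained and $p-k$ discarded stocks by adding independent stocks of unit variance.

For the lower bounds on weights, let $s$ be even with $2s\le k$, and put $K=\lfloor k/s\rfloor-1\ge1$. Let $v\in\mathbb R^S$ equal $s^{-1/2}$ on the first $s$ stocks and zero elsewhere. From the other retained stocks, form $s/2$ disjoint groups, each consisting of $K$ disjoint pairs.

Draw a unit vector $u$ as follows. Independently in each group, choose one pair and one sign uniformly, and put $\pm s^{-1/2}(1,-1)$ on that pair. All other entries are zero. Then $u$ is orthogonal to $v$ and to $1$. Define

$$\Gamma_u=I+\alpha^2(v+ru)(v+ru)',\qquad0<r\le1.\tag{A.4}$$

**Lemma A.3.** *Let $\pi_\tau=\sup_{|x|\le1}P(|u'x|\ge\tau)$. Then*

$$\pi_\tau\le2e^{-\tau^2s/4},\qquad\pi_{\sqrt3/2}\le2(2/K)^{s/8}.$$

*If $\pi_\tau<1$ and $\hat x$, with $|\hat x|\le1$, is computed from $n$ centered observations with precision matrix $\Gamma_u$, then*

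$$P(|u'\hat x|\ge\tau)\le\frac{2n\alpha^4r^2+\log2}{\log(1/\pi_\tau)} .$$

**Proof of Lemma A.3.** Given the chosen pairs, $u'x$ is a sum with independent signs whose squared coefficients total at most $2/s$. Hoeffding's inequality gives the first bound.

Let $\tilde u$ be an independent copy of $u$. If $u'x$ and $\tilde u'x$ are both at least $\sqrt3/2$, then $|u+\tilde u|^2\ge3$, so $u'\tilde u\ge1/2$. This requires identical choices in at least $s/4$ groups, which has probability at most $2^{s/2}(2K)^{-s/4}=(2/K)^{s/4}$. Taking a square root and allowing for both signs gives the second bound.

Let $\Gamma_0=I+\alpha^2vv'$ and $\Delta=\Gamma_u-\Gamma_0$. Both precision matrices are at least $I$. The symmetrized Kullback–Leibler divergence between the two samples is therefore

$$\tfrac n2\operatorname{tr}(\Delta\Gamma_0^{-1}\Delta\Gamma_u^{-1})\le\tfrac n2\|\Delta\|_F^2=\tfrac n2\alpha^4(2r^2+r^4)\le2n\alpha^4r^2 .$$

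If the data are drawn from $\Gamma_0$ independently of $u$, the event $|u'\hat x|\ge\tau$ has probability at most $\pi_\tau$. The data processing inequality for the indicator of this event gives the last claim. This is Fano's inequality in the form used by Duchi and Wainwright (2013). **Q.E.D.**

Write $|w|_\Sigma^2=w'\Sigma_Sw$ and $w^*=\Gamma_S\mu_S$. Then

$$\mathcal L(w)\ge\min_t\frac{|w^*-tw|_\Sigma^2}{|w^*|_\Sigma^2},\quad\text{with equality if }w'\mu_S\ge0.\tag{A.5}$$

**Lemma A.4.** *Let Assumption 1 hold, allow $k=p$, and put $q=\min\{k,(d+1)(2d(p-k)+1)\}$. There are a positive definite estimator $\tilde\Gamma$, based on the screened returns, and a random $\eta\ge0$ such that*

$$(1-\eta)\Gamma_S\preceq\tilde\Gamma\preceq(1+\eta)\Gamma_S,\qquad E\min(1,\eta^2)\le C(d,\kappa)\frac{q\log(ek/q)}n.\tag{A.6}$$

*For any positive definite $\tilde\Gamma$, the matrix inequalities in (A.6) imply $\mathcal L(\tilde\Gamma\mu_S)\le\eta^2$.*

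**Proof of Lemma A.4.** Let $\|A\|_{(q)}$ be the maximum of $|x'Ay|$ over unit vectors $x,y$ with at most $q$ nonzero entries each. Let $\hat\Sigma$ be the sample covariance matrix about the known mean, and put $\delta=\|\hat\Sigma-\Sigma_S\|_{(q)}$.

Apply Bernstein's inequality on $1/4$-nets of size $9^q$ for each support (Vershynin, 2018, Chapters 2 and 4). This gives

$$P\Big(\delta>C\sqrt\kappa\,\big(\sqrt{t/n}+t/n\big)\Big)\le2\binom kq^2\,81^q\,e^{-t}.$$

Integrating, $E\min(1,\delta^2)\le C\kappa q\log(ek/q)/n$.

Choose $\tilde\Sigma$ to minimize $\|\tilde\Sigma-\hat\Sigma\|_{(q)}$ over the compact set of screened covariance matrices arising from $\mathcal G(d,\kappa)$. We make no claim of computational efficiency. Put $\tilde\Gamma=\tilde\Sigma^{-1}$. Then $\|\tilde\Sigma-\Sigma_S\|_{(q)}\le2\delta$.

Let $T$ be the set of retained stocks that are linked to a discarded stock in the true market or the fitted one. It has at most $2d(p-k)$ elements. If $x$ is supported on $T$ and one further stock, then by (2.1) both $\Gamma_Sx$ and $\tilde\Gamma x$ have at most $q$ nonzero entries. For two such unit vectors,

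$$|x'(\tilde\Gamma-\Gamma_S)y|=|(\tilde\Gamma x)'(\Sigma_S-\tilde\Sigma)(\Gamma_Sy)|\le2\kappa\delta .$$

This bounds every entry of $\tilde\Gamma-\Gamma_S$, and also the norm of its $T\times T$ block. Outside that block there are at most $2d+1$ nonzero entries per row and column. Hence $\|\tilde\Gamma-\Gamma_S\|\le4(d+1)\kappa\delta$, and (A.6) holds with $\eta=4(d+1)\kappa^{3/2}\delta$.

Finally, the matrix inequalities say that $\|\Sigma_S^{1/2}(\tilde\Gamma-\Gamma_S)\Sigma_S^{1/2}\|\le\eta$. So $|\tilde\Gamma\mu_S-w^*|_\Sigma\le\eta|w^*|_\Sigma$, and the equality case of (A.5) applies. **Q.E.D.**

**Proof of Theorem 2.** The upper bounds follow from Lemma A.4, since $m\le q\le C(d)m$.

For the lower bounds, take $\theta_0$ and $C_0$ from Theorem 1 with $\ell=1$ and $M=2$. Put $s=2\lfloor m/(4C_0)\rfloor$ and $\alpha^2=\min(\theta_0,1)/2$. The normalized vector $v+ru$ is supported on $2s$ stocks, and the fourth powers of its entries sum to at most $1/s$. Since $2sC_0\le m$, every matrix (A.4) equals $\Gamma_S$ for some market in $\mathcal G(d,\kappa)$.

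For $m\ge m_0$, the two bounds on $\pi_\tau$ give

$$\log(1/\pi_{\sqrt3/2})\ge c\,s\log(eK)\ge c'm\log(ek/m).$$

Choose $r^2=c''\min\{1,m\log(ek/m)/n\}$ with $c''$ small. By Lemma A.3, every $\hat x$ satisfies $(u'\hat x)^2<3/4$ with probability at least $1/2$.

Let $\Pi$ project onto the span of the possible vectors $u$. Given a rule $\hat w$, put $\hat x=\Pi\hat w/|\Pi\hat w|$, or $\hat x=0$ if $\Pi\hat w=0$. For $\mu_S\in\{v,1\}$ we have $\Pi w^*=\alpha^2r(v'\mu_S)u$. Since $I\preceq\Gamma_u\preceq2I$, (A.5) gives

$$\mathcal L(\hat w)\ge\frac{\min_t|\Pi w^*-t\Pi\hat w|^2}{4|\mu_S|^2}=\frac{\alpha^4r^2}4\,\frac{(v'\mu_S)^2}{|\mu_S|^2}\,\big(1-(u'\hat x)^2\big).$$

The middle ratio equals one for $\mu_S=v$. It equals $s/k$ for $\mu_S=1$, and this is bounded below when $k\le p/2$. Taking expectations over $u$ and the data proves both lower bounds. **Q.E.D.**

**Proof of Theorem 3.** The Kantorovich inequality states that

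$$(\mu_S'\Sigma_S\mu_S)(\mu_S'\Gamma_S\mu_S)\le\frac{(\kappa+1)^2}{4\kappa}|\mu_S|^4 .$$

This is the upper bound.

For the lower bound, fix $r_0>0$ with $r_0^2<\kappa-1$, and let $N$ be the largest group order with $7N\le m$. It exists when $c$ is small, because $m\ge1/c$. Take the network of Lemma A.1 with $r=r_0$, write $\eta=\eta(h,r_0)$, and delete $Y$.

After the columns $Y$ are removed, $I-W_0$ has singular values in $[1,(1+r_0^2)^{1/2}]$. The term $W_1$ moves them by at most $\eta$. So for large $h$ the remaining precision matrix has condition number at most $\kappa$, also after adding independent stocks. Its number of links per stock is at most some $d_1$ that depends only on $h$. A fixed scalar multiple of it belongs to $\mathcal G(d,\kappa)$. We ignore this multiple, since it affects neither the loss nor the information in the data.

Given $Z$, the covariance matrix of $Y$ involves only $W_1$, so it lies between $(1+\eta)^{-2}I$ and $(1-\eta)^{-2}I$. By (A.1), the retained block $Z$ has precision matrix $I+\theta J$, where

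$$r_0^2(1-\eta)^2\le\theta\le r_0^2(1+\eta)^2 .$$

Permuting stocks and changing their signs preserves $\mathcal G(d,\kappa)$. We can therefore realize every matrix (A.4) with $s=N/2$, $r=1$ and $\alpha^2=\theta/2$, using $7N$ discarded stocks.

Take $\mu_S=v$ and $\tau\in(0,1)$. If $\hat w'v\le0$, the loss is one. Otherwise rescale so that $\hat w=v+z$ with $z\perp v$. By Lemma A.3, the event $|u'z|>\tau|z|$ has probability at most $\tau$ when $n\le cm$ and $c$ is small enough. Outside this event, with $\beta=\theta/(1+\theta)$,

$$\hat w'\Sigma_S\hat w=1+|z|^2-\tfrac\beta2(1+u'z)^2\ge1-\tfrac\beta2-\tau|z|+\tfrac12|z|^2\ge1-\tfrac\beta2-\tfrac{\tau^2}2 .$$

Also $v'\Gamma_Sv=1+\theta/2$. Hence

$$E\,\mathcal L(\hat w)\ge(1-\tau)\Big[1-\frac1{(1+\theta/2)(1-\beta/2-\tau^2/2)}\Big].$$

As $\tau\to0$ and $\theta\to\kappa-1$, the right side tends to $(\kappa-1)^2/(\kappa+1)^2$. Choose $\tau$ and $r_0$, then $h$, and finally $c$. **Q.E.D.**

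**Proof of Theorem 4.** It suffices to consider the functional $1'\Gamma_S1/k$, which lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

*Step 1: Sufficiency.* Let $a=k^{-1/2}1$ and fix $j\ge1$. Split the sample into $j$ parts of size $\lfloor n/j\rfloor$, with sample covariance matrices $\hat\Sigma_i=\Sigma_S+\Delta_i$. For fixed vectors $x$ and $y$,

$$E(y'\Delta_ix)^2\le C|x|^2|y|^2/n,\qquad E|\Delta_ix|^2\le Ck|x|^2/n .$$

Expand $a'\hat\Sigma_1\cdots\hat\Sigma_ja-a'\Sigma_S^ja$. In a term with $l\ge1$ factors $\Delta_i$, apply the first bound to the leftmost factor and the second bound to the others. By independence, the second moment of the term is at most $Ck^{l-1}/n^l$. This tends to zero if $\liminf(\log n/\log k)\ge1$.

So $a'f(\Sigma_S)a$ can be estimated uniformly consistently for each fixed polynomial $f$. Polynomials approximate $1/x$ uniformly on $[\kappa^{-1/2},\kappa^{1/2}]$. Letting the degree grow slowly enough gives a uniformly consistent estimator of $a'\Gamma_Sa$.

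*Step 2: Two priors.* Suppose instead that $n\le k^{1-2\delta}$ along a subsequence, for some $\delta>0$. Fix an integer $\ell>1+2/\delta$ and put $M=64(\ell+1)^2$. Take $\theta_0$ and $C_0$ from Theorem 1. We use $s=\lfloor k/C_0\rfloor$ of the retained stocks, so that $C_0s\le p-k$ and eventually $n\le s^{1-\delta}$. Put $v=s^{-1/2}1\in\mathbb R^s$.

Fix distinct $\theta_1,\dots,\theta_\ell>0$ with $\sum_j\theta_j\le\min(\theta_0,1)/4$. By partial fractions there are real numbers $c_j$ such that

$$\psi(x):=\frac{x(1-x)^{\ell-1}}{\prod_j(1+\theta_jx)}=\sum_jc_j\frac{\theta_jx}{1+\theta_jx},\qquad\sum_jc_j\theta_j=\psi'(0)=1 .$$

Let $\omega=1/\max_j|c_j|$. Define $a_{j,\pm}\in[0,1]$ by $a_{j,\pm}^2=\omega\max(\pm c_j,0)$, so that $a_{j,+}^2-a_{j,-}^2=\omega c_j$.

Under $\nu_\pm$, let $u_j\sim N(a_{j,\pm}v,I/s)$ independently, and put $\Gamma(u)=I+\sum_j\theta_ju_ju_j'$. The two priors are

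$$d\pi_\pm\ \propto\ \det\Gamma(u)^{-n/2}\,d\nu_\pm .$$

*Step 3: The priors concentrate on screened markets.* We have $\det\Gamma(u)\ge1$ and $E_{\nu_\pm}\log\det\Gamma(u)\le2\sum_j\theta_j$. Jensen's inequality then gives $d\pi_\pm/d\nu_\pm\le e^n$.

Under $\nu_\pm$, the events $|u_j|>2$ and $|v'u_j-a_{j,\pm}|>\epsilon$, for fixed $\epsilon>0$, have probabilities exponentially small in $s$. Since $n=o(s)$, their probabilities under $\pi_\pm$ also tend to zero.

Both $\pi_\pm$ and $\nu_\pm$ have densities and are invariant under orthogonal maps that fix $v$. So under each of them, $\operatorname{span}(v,u_1,\dots,u_\ell)$ is a uniformly random $(\ell+1)$-dimensional subspace containing $v$. It has the law of $\operatorname{span}(v,g_1,\dots,g_\ell)$, where the $g_j$ are independent $N(0,I/s)$.

The Gram matrix of $v,g_1,\dots,g_\ell$ tends to $I$, and $s\|g_j\|_4^4\to3$, in probability. With probability tending to one, every unit vector $b$ in the span therefore satisfies $\|b\|_4\le2\sqrt{\ell+1}\,(4/s)^{1/4}$. That is, $\sum_ib_i^4\le M/s$.

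By Theorem 1, with $\pi_\pm$-probability tending to one, $\Gamma(u)\oplus I_{k-s}$ equals $\Gamma_S$ for a market in $\mathcal G(d,\kappa)$. Moreover,

$$\frac{1'\Gamma_S1}k=1+\frac sk\sum_j\theta_j(v'u_j)^2\ \xrightarrow{p}\ 1+\frac1{C_0}\sum_j\theta_ja_{j,\pm}^2 .$$

The two limits differ by $\omega/C_0>0$.

*Step 4: The data cannot distinguish the priors.* Let $X$ be the $s\times n$ matrix of centered returns on the $s$ stocks, and put $Q=XX'/s$. The other retained stocks carry no information. The determinant in the prior cancels the one in the likelihood. Gaussian integration shows that the marginal densities of $X$ are

$$f_\pm(X)\ \propto\ e^{-\|X\|_F^2/2}\prod_j\det(I+\theta_jQ)^{-1/2}\exp\Big(-\frac{s\,a_{j,\pm}^2}2\,v'\theta_jQ(I+\theta_jQ)^{-1}v\Big).$$

Consequently, for a constant $z_n$ that does not depend on $X$,

$$\frac{f_+(X)}{f_-(X)}=z_n\exp\Big(-\frac{\omega s}2\,v'\psi(Q)v\Big).$$

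Given $u$, write $X=\Gamma(u)^{-1/2}\Xi$, where $\Xi$ has independent standard Gaussian entries. The matrix $I-\Gamma(u)^{-1}$ lies between zero and a projection of rank $\ell$. Also $E\|\Xi'\Xi/s-I\|\le C\sqrt{n/s}$ for $n\le s$ (Vershynin, 2018, Theorem 4.6.1). Hence, uniformly in $u$,

$$E\|X'X/s-I\|\le C\sqrt{n/s}+\ell n/s .$$

The nonzero eigenvalues of $Q$ are those of $X'X/s$. The function $\psi$ vanishes at $0$, and it vanishes to order $\ell-1$ at $1$. Under both marginals, therefore,

$$s\|\psi(Q)\|=O_p\big(s(n/s)^{(\ell-1)/2}\big)=o_p(1).$$

So $f_+/f_-=z_n(1+o(1))$ uniformly on an event whose probability tends to one under both marginals. Integrating over that event gives $z_n\to1$, and the total variation distance tends to zero.

By Step 3, a uniformly consistent estimator would converge in probability to different limits under the two marginals. This is a contradiction. **Q.E.D.**

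**Proof of Proposition 1.** Apply Lemma A.4 with $k=p$, so that $q\le d+1$. It gives $(1-\eta)\Gamma\preceq\hat\Gamma\preceq(1+\eta)\Gamma$ with $E\min(1,\eta^2)\le C\log(ep)/n$. If $\eta<1$, the variational formula in (2.1) gives $(1-\eta)\Gamma_S\preceq\hat\Gamma_S\preceq(1+\eta)\Gamma_S$ for every $S$. Both claims follow, using the last part of Lemma A.4 and $\mathcal L\le1$. **Q.E.D.**
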